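# Lifting Sparse Networks to Community Hierarchies: A Sharp Resolution Limit for Rank-Based Friendship

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcan and Liang define community hierarchies through each point's ranking of its neighbors, and obtain these rankings from an observed graph by heuristic "lifting". We determine how far lifting can go in rank-based friendship networks with $n$ points and constant average degree $d>1$. The hidden rankings may be arbitrary, subject to an approximate triangle inequality. For every fixed $x>1/d$, a polynomial-time algorithm locates a constant fraction of the points. For almost all located points, it recovers every neighborhood of size at least $n^x$, restricted to the located points, up to a constant factor in rank and a vanishing fraction of errors. When such a neighborhood is a strictly separated community, the constant factor disappears. For $x<1/d$ no algorithm can do this, even when the hidden structure is a complete binary hierarchy.

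**Keywords:** community detection, hierarchical structure, sparse random graphs.

## 1 Introduction

Communities in a network are often nested over many scales. Balcan and Liang [2] model this with a neighborhood function, which lists the $t$ nearest neighbors of each point for every $t$. Given this function, their algorithm provably detects all stable communities; see also [3]. An observed network, however, supplies only a few edges per point. They therefore regard the graph as a trace of hidden relations and *lift* it to a neighborhood function, for example with a diffusion kernel. The choice of lifting strongly affects their experiments on real networks, but their guarantee does not cover this step.

In this paper we ask how much of a hidden neighborhood function can be recovered from a graph of constant average degree. We use rank-based friendship, in which a point links to its $r$-th nearest neighbor with probability proportional to $1/r$. Liben-Nowell et al. [20] observed this law in a large social network, and it is the ordinal form of Kleinberg's models of searchable networks [16]. The resulting problem has unusual features. There can be order $\log n$ nested levels, each receiving only about $d/\log n$ edges per point. Moreover, most edges of a small community leave it.

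We show that the worst-case resolution limit is $n^{1/d}$. Larger neighborhoods can be recovered in polynomial time on a constant fraction of the points (Theorem 1). Polynomially smaller ones cannot be recovered by any method (Theorem 2).

The closest earlier work is by Abraham, Chechik, Kempe and Slivkins [1]. They reconstruct Euclidean metrics of near-uniform density from small-world graphs, and they can also separate several superimposed metrics, which we do not attempt. Their results use polylogarithmic degree or, at constant degree, a deterministic local structure such as a grid. Guarantees for hierarchical block models [6,7,19] use block-constant probabilities and growing degree. At constant degree there are guarantees for a single level of communities [5,13]. To our knowledge, no earlier result recovers general hidden rankings, or a logarithmic number of nested levels, from a purely random graph of constant degree.

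Several of our tools are borrowed. Estimating distance by counting edges between two sets is the two-ball test of [1]. Our argument that a giant component resists cutting follows Łuczak and McDiarmid [21]. Alternating a semidefinite program with edge removal appears in [22], and holding out parts of the data in turn appears in [24]. We combine these into a recursion that descends through the scales without accumulating error.

Section 2 gives the model. Section 3 describes and analyzes the algorithm, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Rank-Based Network Model

Let $V$ be a set of $n$ points. Each $u\in V$ has a hidden ranking, a bijection $r_u:V\to\{0,\dots,n-1\}$ with $r_u(u)=0$. The neighborhood function is $N_t(u)=\{v:r_u(v)<t\}$. Our only assumption on the rankings is the following inequality of Goyal, Lifshits and Schütze [12].

**Definition 1.** *The rankings have disorder at most $D\ge1$ if $r_u(v)\le D\,(r_p(u)+r_p(v))$ for all $u,v,p\in V$.*

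**Definition 2.** *Let $\ell=\sum_{r=1}^{n-1}1/r$. In the friendship graph of intensity $d$, each point makes a Poisson number of nominations with mean $d/2$. Each nomination independently goes to the point of rank $r$ with probability $1/(r\ell)$. We observe the resulting undirected multigraph $G$.*

The expected average degree is $d$. Equivalently, the numbers of edges on distinct pairs $uv$ are independent Poisson variables with means $d\,w(u,v)$, where
$$w(u,v)=\frac1{2\ell}\Big(\frac1{r_u(v)}+\frac1{r_v(u)}\Big).$$

We use the compact blobs of [2] with noise parameter zero as our communities.

**Definition 3.** *A set $C$ is a (strictly separated) community if $N_{|C|}(u)=C$ for all $u\in C$, and $N_{|C|}(v)\cap C=\emptyset$ for all $v\notin C$.*

**Note 1.** Take a tree on $V$ in which every node has at most $D$ times as many leaves as each child. Ranking by the height of the common ancestor, with arbitrary tie-breaking, gives disorder at most $D$. In a complete $D$-ary tree, every node is a community. Ranking by distance in a metric also has bounded disorder, provided that doubling a radius multiplies the size of a ball by a bounded factor.

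**Note 2.** A community of size $n^x$ induces average degree about $dx$. So $x=1/d$ is where a giant component appears inside a community of a symmetric hierarchy. A constant fraction of the points of $G$ are isolated, so not all points can be located.

Put $\rho(u,v)=\max\{r_u(v),r_v(u)\}$ and $B(u,\tau)=\{v:\rho(u,v)\le\tau\}$. The *scale* of a pair or edge is $\sigma(u,v)=\log_n\rho(u,v)$. Write $w(u,S)=\sum_{v\in S\setminus\{u\}}w(u,v)$. Definition 1 with $p=v$ gives $r_u(v)\le Dr_v(u)$. Hence, for $\tau\le n$,
$$\rho(u,v)\le2D\max\{\rho(u,p),\rho(p,v)\},\qquad \tau/D\le|B(u,\tau)|\le\tau+1,\tag{1}$$
$$\frac1{\ell\rho(u,v)}\le w(u,v)\le\frac D{\ell\rho(u,v)},\qquad w(u,V)\le D.\tag{2}$$
Summing $1/\max\{r,n^a\}$ over $r\le n^b$ also gives
$$w(u,\{v:a<\sigma(u,v)\le b\})\le D(b-a)+O(1/\ell).\tag{3}$$

## 3 Lifting Algorithm

Throughout, $D,d,x$ are fixed and $n\to\infty$. All estimates are uniform over the rankings, and "w.h.p." means with probability $1-o(1)$.

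**Theorem 1.** *Let $d>1$, $1/d<x<1$ and $K=9D^3$. There is $c>0$ such that the following holds for all rankings of disorder at most $D$. Given $G,D,d,x$, Algorithm 1 outputs a set $L\subseteq V$ and, for each $u\in L$, nested sets $\widehat N_t(u)\subseteq L$ indexed by the integers $t\in[n^x,n]$.*

*W.h.p. $|L|\ge cn$, and $|L|\ge(1-e^{-dx/4})n$ if $dx\ge20$. Moreover, w.h.p. all but $o(n)$ points $u\in L$ satisfy the following for all these $t$ simultaneously:*

- *(a) $|N_{t/K}(u)\cap L|\ge ct$;*
- *(b) $N_{t/K}(u)\cap L\subseteq\widehat N_t(u)\subseteq N_{Kt}(u)$, apart from $o(t)$ points;*
- *(c) if $u$ lies in a community $C$ of size $t$, then $|\widehat N_t(u)\,\triangle\,(C\cap L)|=o(t)$.*

*The running time is a fixed polynomial in the size of $G$, times a power of $\ln n$ that depends on $D,d,x$.*

The algorithm works from large scales to small ones. Once the edges above some scale have been removed, a ball of slightly smaller scale has a small boundary. A semidefinite program then produces shorter lists of candidate neighbors. An edge that was held out of this computation and lands in a short list is very unlikely to be long. Such edges assemble into large sets of nearby points, which we call patches. Counting fresh edges between patches lets us filter the original graph again at the next scale, so earlier losses are not inherited.

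**Parameters.** Choose $x_0<x$ and $\lambda'<\lambda<d$ with $\lambda'x_0>\max\{1,0.9dx\}$. Set
$$\theta=(x-x_0)/10,\qquad h=\lceil\ln\ln\ln n\rceil,\qquad M=\lceil\ln n\rceil.$$
Lemmas 3 and 4 supply a constant $c_0$ and a function $\beta(\cdot)$ that depend only on $D,d$ and these choices. Set
$$\kappa_*=\frac{\beta(c_0/4)}{4dD},\qquad \eta=\min\Big\{\frac\theta{10},\frac{\beta(\kappa_*)}{9dD}\Big\},\qquad\delta=\frac{d-\lambda}{\lceil4/\eta\rceil}.$$
The *grid* consists of the numbers $x+i\eta<1$ with integer $i\ge-7$. We write $e_F(A,A')$ for the number of edges of $F$ between $A$ and $A'$.

---

**Algorithm 1.** Lifting Algorithm

**Step 1.** Put each edge of $G$ into $G_0$ with probability $\lambda/d$, and otherwise into a uniformly random one of $\lceil4/\eta\rceil$ *batches*.

**Step 2.** For every grid point $z\ge x-\eta$, compute the family of patches $\mathcal A_z=\mathrm{Split}(\mathrm{Filter}(z-6\eta,G_0),z)$. Let $L$ be the set of points covered by every $\mathcal A_z$.

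**Step 3.** For each $t$, take the grid point $z$ with $n^{z+\eta}\le t<n^{z+2\eta}$. Let $u,v\in L$ lie in patches $A,A'\in\mathcal A_z$. The pair *passes at $t$* if $A=A'$ or
$$e_F(A,A')\ge\Big(1-\frac1{\ln n}\Big)\frac{\delta|A||A'|}{\ell t}.$$

**Output:** $L$, and $\widehat N_t(u)=\{v\in L:(u,v)\text{ passes at some }t'\in[n^x,t]\}$.

**Filter$(z,G_0)$.** If $z+5\eta\ge1$, return $G_0$. Otherwise return $\mathrm{Certify}(\mathcal R_1,G_0)$. On input $G'$, the routine $\mathcal R_1$ computes $\mathrm{Chart}(z+\eta,G')$. It relates all points of patch $A$ to all points of patch $A'$ if $A=A'$ or $e_F(A,A')\ge|A||A'|n^{-z-4\eta}$.

**Chart$(z,G_0)$.** Return $\mathrm{Split}(\mathrm{Certify}(\mathcal R_2,G_0),z)$. On input $G'$, the routine $\mathcal R_2$ computes $H=\mathrm{Filter}(z,G')$ and finds a feasible solution, within additive error 1, of
$$\min\sum_{uv\in H}(1-X_{uv})\quad\text{s.t.}\quad X\succeq0,\ \ X_{uu}=1,\ \ X_{uv}\ge0,\ \ \sum_vX_{uv}\le n^{z-2\eta}+1.\tag{4}$$
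It relates $s$ to $s'$ if $X_{ss'}\ge1/2$.

**Certify$(\mathcal R,G_0)$.** Color the edges of $G_0$ independently and uniformly with $M$ colors. For each color $j$, delete that color to obtain $G^{-j}$, and compute the relation $R_j=\mathcal R(G^{-j})$. Keep an edge $uv$ of color $j$ if some $(s,s')\in R_j$ has $s$ within $h+1$ hops of $u$, and $s'$ within $h+1$ hops of $v$, in $G^{-j}\cup F$. Return the kept edges.

**Split$(H,z)$.** Compute an expander decomposition of $H$. Return, as patches, the parts of size between $n^{z-4\theta}$ and $3n^z$.

---

Here $F$ always denotes a batch. Each grid point owns three batches, one for $\mathcal R_1$ and one for each of its two uses of Certify. Step 3 owns one more. The graph $G_0$ and the batches are independent friendship graphs, of intensities $\lambda$ and $\delta$. Thus the batch used by a routine is independent of its input and of the results of its subcalls.

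The recursion has bounded depth. Hence every input to Filter or Chart is a friendship graph of intensity $\lambda-o(1)$, independent of the batches. We call any such graph a *base graph* and denote it by $G_0$.

An *expander decomposition* is a partition of $V$ with at most $n/\ln n$ edges between parts, in which every cut $(S,A\setminus S)$ of a part $A$ has at least $\varphi\min\{|S|,|A\setminus S|\}$ edges. Recursive sparsest-cut approximation finds one in polynomial time with $\varphi=(\ln n)^{-O(1)}$ [15,18].

**Conventions.** A property holds for *almost every* point if w.h.p. it fails for $o(n)$ points. It holds for almost every cell of a partition if the failing cells w.h.p. contain $o(n)$ points. *Few* means w.h.p. at most $n^{1-\Omega(1)}$.

The maximum degree of $G$ is at most $\ln n$ except with probability $n^{-\omega(1)}$, which is negligible in all expectations below. So only $n^{o(1)}$ points lie within $O(h)$ hops of any point. By (1), a path of $O(h)$ edges of scale at most $a$ stays within scale $a+o(1)$ of its start.

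We use the Poisson Poincaré inequality [17]: for a friendship graph $G'$ of intensity at most $d$,
$$\operatorname{Var}f(G')\le d\sum_{\{u,v\}}w(u,v)\,\mathbb E\big(f(G'+uv)-f(G')\big)^2.\tag{5}$$

Correctness will follow from Lemma 8 and the running time from Lemma 9. We begin with partitions of the hidden space, which are used only in the analysis.

**Lemma 1.** *For each $0<y<1$ there is a partition $\mathcal Q_y$ of $V$ into cells of $\rho$-diameter at most $n^y$ with the following property. For every $\tau\ge1$, only $O(n(\tau/n^y)^\chi\ln^2n)$ points $u$ have $B(u,\tau)$ not contained in their cell. Here $\chi=1/\log_2(2D)$.*

*Proof.* By (1), $\rho^\chi(u,v)\le2\max\{\rho^\chi(u,p),\rho^\chi(p,v)\}$. Frink's theorem [9] then gives a metric between $\rho^\chi/4$ and $\rho^\chi$. Every $n$-point metric has a random partition of diameter at most $\Delta$ that cuts any given ball of radius $s$ with probability $O(s\ln n/\Delta)$ [8]. Take $\Delta=n^{y\chi}/4$, and apply Markov's inequality to each of the $O(\ln n)$ relevant powers of two $\tau$. □

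Call $u$ *interior* if its cell contains $B(u,n^ye^{-\sqrt{\ln n}})$. Call a cell *regular* if all but a $1/\ln n$ fraction of its points are interior. Almost every cell is regular, and regular cells have size $n^{y-o(1)}$. A set is *$c$-thick at scale $y$* if it contains at least a $c$ fraction of almost every cell of $\mathcal Q_y$. Deleting $o(n)$ points leaves it $c/2$-thick.

**Lemma 2.** *Let $U$ be $c$-thick at scale $y$. Almost every point $u$ satisfies $|U\cap B(u,\tau)|\ge c\tau/(4D^2)$ for all $\tau\in[2Dn^y,n]$. For fixed $y<a<b\le1$, such a point also satisfies*
$$w(u,\{s\in U:a<\sigma(u,s)\le b\})\ge c(b-a)/(5D^2).$$

*Proof.* Let $Y$ be the union of the exceptional cells. The ball $B(u,\tau)$ contains every cell that meets $B(u,\tau/(2D))$. So it contains at least $c\tau/(2D^2)$ points of $U\cup Y$.

Consider the points $u$ for which some $\tau_u$ in the range has $|Y\cap B(u,\tau_u)|>c\tau_u/(4D^2)$. Select disjoint balls among these greedily, by decreasing radius. Every such $u$ lies in $B(v,2D\tau_v)$ for a selected $v$. Hence there are $O(\sum_v\tau_v)=O(|Y|)=o(n)$ of them, which proves the first claim.

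By (2), $\ell$ times the weight in the second claim is at least
$$\int_{n^a}^{n^b}\frac{|U\cap B(u,\tau)|-|B(u,n^a)|}{\tau^2}\,d\tau\ \ge\ \frac{c(b-a)\ln n}{4D^2}-2.\qquad\square$$

For the analysis, split a base graph into independent graphs $G_1$, of intensity $\lambda'$, and $G_2$, of intensity at least $\gamma=(\lambda-\lambda')/2$. Let $Z$ be the set of midpoints of simple paths in $G_1$ with $4h$ edges, all of scale at most $x_0$.

**Lemma 3.** *There is $c_0>0$ such that $Z$ is $c_0$-thick at every fixed scale $y\in(x_0,1)$. If $dx\ge20$, then w.h.p. $|Z|\ge(1-\frac12e^{-dx/4})n$.*

*Proof.* Fix a regular cell $Q$. For distinct $u,v\in Q$ let $P_{uv}=\lambda'w(u,v)$ if $\sigma(u,v)\le x_0$, and let all other entries be 0. This symmetric matrix has entries $O(1/\ell)$ and row sums at most $dD$. For an interior point $u$, every $v$ with $r_u(v)\le n^{x_0}/D$ lies in $Q$ and within scale $x_0$. So the average row sum is at least $\lambda'x_0-o(1)\ge1+\gamma_0$, for a constant $\gamma_0>0$.

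Consider the branching process in which type $u$ has $\mathrm{Poisson}(P_{uv})$ children of type $v$, as in [4]. Its vector $\zeta$ of survival probabilities is the limit of iterating $\Phi(f)=1-e^{-Pf}$ from the all-ones vector. By monotonicity, $\zeta\ge f$ whenever $f\in[0,1]^Q$ and $\Phi(f)\ge f$.

Choose $q\in(0,1)$ with $(1-q)(1+\gamma_0-2dDq)>1$. We claim that at least $q|Q|$ types have $\zeta_u>q$. Otherwise the restriction of $P$ to $\{u:\zeta_u\le q\}$ has average row sum at least $1+\gamma_0-2dDq$. It therefore has a nonnegative eigenvector $f\neq0$ with at least that eigenvalue. Extend $f$ by zeros. For small $\epsilon>0$,
$$\Phi(\zeta+\epsilon f)=\zeta+(1-\zeta)(1-e^{-\epsilon Pf})\ge\zeta+\epsilon f,$$
which is a contradiction.

The number of children of $u$ with infinitely many descendants is Poisson with mean $(P\zeta)_u\ge\zeta_u$. So each of these $q|Q|$ types has two such children with probability at least $e^{-q}q^2/2$.

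The first $2h$ generations have expected size $e^{O(h)}$, and so w.h.p. have size at most $\ell^{1/4}$. Since the entries of $P$ are $O(1/\ell)$, w.h.p. no type repeats in them. On that event they can be coupled to equal the neighborhood of $u$ formed by the edges of $G_1[Q]$ of scale at most $x_0$. Thus the expected number of midpoints of the required paths within $Q$ is at least $2c_0|Q|$, for a constant $c_0>0$. Adding an edge changes this number by $n^{o(1)}$, so (5) bounds its variance by $|Q|n^{o(1)}$. Chebyshev's inequality proves thickness.

For the last claim, run the same argument with $Q=V$. A point's own nominations make its row sum at least $0.45dx\ge9$. Hence $\Phi(0.99)\ge0.99$, and $(P\zeta)_u\ge0.44dx$ for every $u$. Finally, $(1+0.44dx)e^{-0.44dx}<\frac14e^{-dx/4}$. □

A point is *$a$-anchored* in a graph if it starts a simple path of $h$ edges of scale at most $a$. An edge $e$ of $G_0$ is *$a$-core* if it has scale at most $a$ and both endpoints are $a$-anchored in $G_0-e$. A point $u$ is *$(a,c)$-served* by a relation $R$ if there is a set $T$ with
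$$T\times T\subseteq R,\qquad \sigma(u,s)>a\ \text{ for all }s\in T,\qquad w(u,T)\ge c.$$

The next lemma says that an embedding which keeps nearly all core edges short must keep many hidden neighbors together. The embedding may depend on the graph in any way.

**Lemma 4.** *There is $c_1>0$, and for every $\kappa>0$ there is $\beta(\kappa)>0$, such that the following holds for all fixed $x_0+\theta<a\le y<1$ and almost every $Q\in\mathcal Q_y$. For every Gram matrix $X$ of unit vectors satisfying*
$$\sum_{uv\ a\text{-core, inside }Q}(1-X_{uv})\le\beta(\kappa)|Q|,\tag{6}$$

- *(i) all but $\kappa|Q|$ points $u\in Z\cap Q$ have $w(u,\{s:\sigma(u,s)>a-\theta,\ X_{us}\ge0.9\})\ge c_1$;*
- *(ii) all but $\kappa|Q|$ points of $Q$ are $(a-\theta,c_1)$-served by $\{(s,s'):X_{ss'}\ge1/2\}$.*

*Proof.* Let $Z^\circ$ consist of the points of $Z$ that are interior for $\mathcal Q_y$. Fix a regular cell $Q$, put $Z_Q=Z^\circ\cap Q$, and let $\xi>0$ be a small constant. For $S\subseteq Q$, let $\operatorname{cut}(S)$ count the $a$-core edges between $S$ and $Q\setminus S$. Let $W(S)$ be the total $w$-weight of the pairs in $Z_Q$ that have scale at most $a$ and are separated by $S$.

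We first compare $W(S)$ with $\operatorname{cut}(S)$. Condition on $G_1$. For each point of $Z_Q$, take the middle $2h$ edges of its path. These edges are $a$-core and lie in $Q$. A spanning forest of their union has at most $|Q|$ edges and at most $|Q|/h$ components. The set $S\cap Z_Q$ is determined by the forest edges that $S$ cuts and one bit per component. So the sets with $\operatorname{cut}(S)\le\beta_1|Q|$, where $\beta_1<1/2$, have at most
$$\exp\big((\operatorname{Ent}(\beta_1)+1/h)|Q|\big)$$
distinct intersections with $Z_Q$. Here $\operatorname{Ent}$ is the binary entropy in nats, and the list of possible intersections depends only on $G_1$.

Fix a listed intersection with $W(S)>\xi|Q|$. The number of edges of $G_2$ on the pairs counted by $W(S)$ is Poisson with mean at least $\gamma\xi|Q|$, and all these edges are $a$-core. There are fewer than $\gamma\xi|Q|/2$ of them with probability at most $e^{-\gamma\xi|Q|/8}$. Choose $\beta_1<\gamma\xi/2$ with $\operatorname{Ent}(\beta_1)<\gamma\xi/16$. By a union bound, w.h.p. $\operatorname{cut}(S)\le\beta_1|Q|$ implies $W(S)\le\xi|Q|$. Since always $W(S)\le D|Q|$, w.h.p.
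$$W(S)\le\xi|Q|+(D/\beta_1)\operatorname{cut}(S)\qquad\text{for all }S\subseteq Q.\tag{7}$$

Now let $S$ be one side of a random hyperplane through the origin [11]. It separates $u$ from $v$ with probability $\arccos(X_{uv})/\pi$. This is at most $\sqrt{1-X_{uv}}$, and it exceeds $1/7$ when $X_{uv}<0.9$. W.h.p. $Q$ contains at most $dD|Q|$ edges. So (6) and Cauchy–Schwarz give $\mathbb E\operatorname{cut}(S)\le\sqrt{dD\beta(\kappa)}\,|Q|$. Averaging (7), with $\beta(\kappa)$ small enough, yields the following bound on a sum over ordered pairs:
$$\sum_{s,s'\in Z_Q:\ \sigma(s,s')\le a,\ X_{ss'}<0.9}w(s,s')\le28\xi|Q|.\tag{8}$$

Let $S_u=\{s\in Z^\circ:a-\theta<\sigma(u,s)\le a-\theta/2\}$. By Lemma 3, $Z^\circ$ is $c_0/2$-thick at a scale between $x_0$ and $a-\theta$. By Lemma 2, almost every $u$ is interior and has $w(u,S_u)\ge2c_1$, where $c_1=c_0\theta/(40D^2)$. In almost every cell, at most $\kappa|Q|/2$ points fail this, and we discard them. For the other points, $S_u\subseteq Z_Q$ and all pairs in $S_u$ have scale at most $a$.

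By (8), at most $28\xi|Q|/c_1$ of the remaining points of $Z_Q$ put weight more than $c_1$ on $\{s\in S_u:X_{us}<0.9\}$. This proves (i) for small $\xi$.

For (ii), (1) and (2) give $\min\{w(u,s),w(u,s')\}\le2D^2w(s,s')$. Therefore $\sum_uw(u,s)w(u,s')\le4D^3w(s,s')$. By (8), all but $56D^3\xi|Q|/c_1^2$ of the remaining points $u$ satisfy
$$\sum_{s,s'\in S_u:\ X_{ss'}<0.9}w(u,s)w(u,s')\le2c_1^2.$$
For such a point, some $s\in S_u$ has $w(u,\{s'\in S_u:X_{ss'}<0.9\})\le c_1$. Then $T=\{s'\in S_u:X_{ss'}\ge0.9\}$ has $w(u,T)\ge c_1$. Inner products within $T$ are at least $2(0.9)^2-1>1/2$. Taking $\xi$ small proves (ii). None of the constants depends on $a,y,\eta$ or $\delta$. □

We next analyze Certify. It needs only that the relation is small and serves most points. The relation may also contain distant pairs.

**Lemma 5.** *Fix $a<a'$, $b$, $y\in(0,1)$ and $c,\kappa>0$. Suppose that on every base graph the routine $\mathcal R$ satisfies the following:*

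- *it returns at most $n^{1+b+o(1)}$ pairs whenever $G$ has maximum degree at most $\ln n$;*
- *its output $(a',c)$-serves all but $\kappa|Q|$ points of almost every $Q\in\mathcal Q_y$.*

*Then $\mathrm{Certify}(\mathcal R,G_0)$ has few edges of scale above $b+\eta$. In almost every $Q\in\mathcal Q_y$, it misses at most $2dD\kappa|Q|$ of the $a$-core edges inside $Q$.*

*Proof.* Let $R_j^+$ be the set of pairs on which an edge of color $j$ would be kept. Then $|R_j^+|\le n^{o(1)}|R_j|$. The edges of color $j$ form a friendship graph of intensity at most $d/M$, independent of $G^{-j}$ and $R_j^+$. By (2), the expected number of kept edges of scale above $b+\eta$ is at most $n^{1-\eta+o(1)}$. Markov's inequality gives the first claim.

For each $a$-core edge, fix anchoring paths for both endpoints. The probability that these paths use the edge's own color is at most $2h/M$. This affects $o(n)$ edges in expectation, and we set them aside. Every other missed $a$-core edge of color $j$ lies on a pair $uv\notin R_j^+$ of scale at most $a$, with $u,v$ both $a$-anchored in $G^{-j}$. Let $m_j(Q)$ be the total $w$-weight of such pairs inside $Q$.

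Condition on $G^{-j}$ and $R_j$. Let $u,v$ be $a$-anchored in $G^{-j}$ with $\sigma(u,v)\le a$, and suppose $u$ is served by a set $T$. Every point $p$ of either anchoring path has $\rho(u,p)\le n^{a+o(1)}<n^{a'}$. By (1) and (2), $w(p,T)\ge c/(2D^2)$. Thus each path has an edge of $F$ into $T$, except with probability $e^{-\delta hc/(2D^2)}=o(1)$. If both paths have one, then $uv\in R_j^+$.

In almost every cell, the pairs with an unserved endpoint have weight at most $D\kappa|Q|$. It follows that
$$\mathbb E\sum_Q\big(m_j(Q)-D\kappa|Q|\big)_+=o(n),$$
and this expectation is the same for all $j$.

Given $G^{-j}$ and $R_j^+$, the number of edges of color $j$ on the pairs counted by $m_j(Q)$ is Poisson with mean at most $d\,m_j(Q)/M$. Its standard deviation is at most $\sqrt{dD|Q|/M}$. Summed over colors and regular cells, these deviations total $o(n)$. So the total excess of missed edges over $dD\kappa|Q|$ per regular cell has expectation $o(n)$. The second claim follows. □

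A *chart of scale $z$* is a family of disjoint patches with sizes in $[n^{z-4\theta},3n^z]$, such that each patch $A$ has a *kernel* $A^\circ\subseteq A$ of $\rho$-diameter at most $n^z$, and few covered points lie outside the kernels. The algorithm does not know the kernels.

**Lemma 6.** *Fix $z<1$, $\kappa>0$ and $x_0+\theta<a\le y<1$ with $a\ge z-3\theta$. Suppose $H\subseteq G_0$ has few edges of scale above $z-\eta$. Suppose also that it misses at most $\beta(\kappa)|Q|/2$ of the $a$-core edges inside almost every $Q\in\mathcal Q_y$. Then $\mathrm{Split}(H,z)$ is a chart of scale $z$. It covers all but $2\kappa|Q|$ points of $Z\cap Q$ in almost every $Q\in\mathcal Q_y$.*

*Proof.* Few edges of $H$ join different cells of $\mathcal Q_z$. For edges of scale above $z-\eta$ this is assumed, and for the others it follows from Lemma 1 and the degree bound.

For each part $A$ of the expander decomposition, let $A^\circ$ be its largest intersection with a cell of $\mathcal Q_z$. Every other intersection has size at most $|A|/2$. By expansion, at least $\varphi|A\setminus A^\circ|/2$ edges inside $A$ join different cells. Hence few points lie outside the kernels. Since $|A^\circ|\le n^z+1$, few points lie in parts larger than $3n^z$.

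Let $X_{uv}$ indicate that $u$ and $v$ lie in the same part. Only $o(n)$ edges of $H$ join different parts, so (6) holds in almost every cell. By (2), a point satisfying Lemma 4(i) lies in a part of size at least $c_1\ell n^{a-\theta}/D\ge n^{z-4\theta}$. This gives the coverage claim. □

We can now analyze the recursion. Its guarantees have the same constants at every scale.

**Lemma 7.** *For every grid point $z$ and every base graph, with $y=z-2\eta$:*

- *(F) $\mathrm{Filter}(z,G_0)$ has few edges of scale above $z+5\eta$. For every fixed $\kappa>0$, it misses at most $\kappa|Q|$ of the $y$-core edges inside almost every $Q\in\mathcal Q_y$.*
- *(C) $\mathrm{Chart}(z,G_0)$ is a chart of scale $z$ whose union is $c_0/2$-thick at scale $y$.*

*Proof.* We use downward induction on $z$. Claim (F) is immediate when $z+5\eta\ge1$.

Suppose that $z+5\eta<1$ and that (C) holds at $z+\eta$. We check the hypotheses of Lemma 5 for $\mathcal R_1$. Summing its defining inequality over pairs of patches shows that it returns at most $3n^{1+z+\eta}+2|F|n^{z+4\eta}$ pairs.

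Let $U$ be the union of the kernels that make up at least half of their patch. It omits few covered points, so it is $c_0/4$-thick at scale $z-\eta$. Put
$$T_u=\{s\in U:z+2\eta<\sigma(u,s)\le z+3\eta\}.$$
By Lemma 2, $w(u,T_u)$ is at least a positive constant for almost every $u$. If distinct patches $A,A'$ both meet $T_u$, all pairs between their kernels have $\rho\le(2D)^3n^{z+3\eta}$. Given the chart, we then have
$$\mathbb E\,e_F(A,A')\ge|A||A'|n^{-z-3\eta-o(1)}\ge n^{z-8\theta-\eta-o(1)}=n^{\Omega(1)}.$$
By Poisson tail bounds, w.h.p. all such pairs of patches are related. So almost every $u$ is served by $T_u$. Lemma 5, with $a=y$, $a'=z+2\eta$, $b=z+4\eta$ and arbitrarily small $\kappa$, proves (F).

We now deduce (C) from (F) at the same $z$. Let $H$ and $X$ be the graph and matrix computed by $\mathcal R_2$ on a base graph. For $Q\in\mathcal Q_y$, change $X$ to 1 on $Q\times Q$ and to 0 between $Q$ and its complement. The result is feasible for (4), because $|Q|\le n^y+1$. By near-optimality,
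$$\sum_{uv\in H[Q]}(1-X_{uv})\le e_H(Q,V\setminus Q)+1.$$

An edge that leaves $Q$ from an interior point has scale above $y-o(1)$. For regular $Q$, (3) shows that the number of leaving edges of scale at most $z+5\eta$ in the base graph is Poisson with mean at most $(7dD\eta+o(1))|Q|$. The graph $H$ has few longer edges. So the right side is at most $8dD\eta|Q|$ in almost every cell. By (F), the $y$-core edges missing from $H$ contribute at most another $dD\eta|Q|$.

Since $9dD\eta\le\beta(\kappa_*)$, Lemma 4(ii) applies with $a=y$. Thus $\mathcal R_2$ $(y-\theta,c_1)$-serves all but $\kappa_*|Q|$ points of almost every cell. By the constraints of (4), it returns at most $2n(n^y+1)$ pairs.

Apply Lemma 5 with $a=y-2\theta$, $a'=y-\theta$ and $b=y$. The certified graph has few edges of scale above $z-\eta$. In almost every cell, it misses at most
$$2dD\kappa_*|Q|=\beta(c_0/4)|Q|/2$$
of the $(y-2\theta)$-core edges. Our parameters satisfy $y-2\theta>x_0+\theta$ and $y-2\theta\ge z-3\theta$. Lemma 6 with $\kappa=c_0/4$, together with Lemma 3, proves (C). □

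**Lemma 8.** *The output of Algorithm 1 has the properties stated in Theorem 1.*

*Proof.* Apply Lemma 7(F) at $z-6\eta$, and then Lemma 6 with $a=y=z-8\eta$ and arbitrarily small $\kappa$. Each $\mathcal A_z$ is a chart of scale $z$ that covers all but $o(n)$ points of $Z$. There are boundedly many charts, so $|Z\setminus L|=o(n)$. Lemmas 2 and 3 give the bounds on $|L|$ and property (a).

We next isolate the errors caused by points outside the kernels. Put $\varepsilon=1/\ln n$. Call a point *stray* if, in some $\mathcal A_z$, it lies in $A\setminus A^\circ$ or in a patch with $|A^\circ|<(1-\varepsilon/4)|A|$. Few points are stray. For distinct patches $A,A'$ of one chart, write $\mu_t=\delta|A||A'|/(\ell t)$. Call $(u,v)\in L^2$ *$t$-faulty* if either of the following holds:

- $v$ is stray, and $\rho(u,v)\le t$ or $v\in\widehat N_t(u)$;
- in some chart, $u$ and $v$ lie in distinct patches joined by more than $\varepsilon\mu_t$ edges of $F$ that have a stray endpoint.

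A patch $A'$ meets at most $|A'|\ln n$ edges. Summing the test of Step 3 over the other patches shows that each $v$ lies in at most $tn^{o(1)}$ sets $\widehat N_t(u)$. So there are at most $tn^{1-\Omega(1)}$ pairs of the first kind. The same bound holds for the second kind, because few edges have a stray endpoint. Faultiness is monotone in $t$. Apply Markov's inequality at $t=n$ and at each power of two. Almost every $u\in L$ is then not stray and has $o(t)$ faulty partners for every $t\in[n^x,n]$. Fix such a point $u$.

Given the charts, the number $e^\circ=e_F(A^\circ,A'^\circ)$ is Poisson. When $\mathcal A_z$ is used at $t$, we have $\mu_t\ge n^{z-8\theta-2\eta-o(1)}=n^{\Omega(1)}$. So w.h.p., for all such $t$ and all pairs of patches,
$$|e^\circ-\mathbb Ee^\circ|\le\tfrac\varepsilon4\max\{\mathbb Ee^\circ,\mu_t\}.$$
Suppose $v$ is not stray and $(u,v)$ is not $t$-faulty. When $u\in A$ and $v\in A'$ lie in distinct patches of the chart being used, we obtain two implications.

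1. If all pairs in $A^\circ\times A'^\circ$ have $\rho\le t$, then $\mathbb Ee^\circ\ge(1-\varepsilon/2)\mu_t$. So $(u,v)$ passes at $t$.
2. If $(u,v)$ passes at some $t'\le t$, then $e^\circ\ge(1-2\varepsilon)\mu_{t'}$. So the average of $w$ on $A^\circ\times A'^\circ$ is at least $(1-3\varepsilon)/(\ell t)$.

All kernels used at values $t'\le t$ have diameter at most $tn^{-\eta}$. In particular, the case $A=A'$ causes no error in (b) or (c).

For (b), if $v\in N_{t/K}(u)$ then $\rho(u,v)\le t/(9D^2)$. By (1), the first implication applies. Conversely, if $v\in\widehat N_t(u)$, the second implication and (2) give a pair between the kernels with $\rho\le2Dt$. Hence $\rho(u,v)\le8D^3t<Kt$.

For (c), pairs inside $C$ have both ranks below $t$, and pairs leaving $C$ have both ranks at least $t$. So each relevant kernel lies entirely inside or entirely outside $C$. The first implication puts every non-faulty partner $v\in C\cap L$ into $\widehat N_t(u)$.

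Fix one chart, and let $U$ be the union of the kernels outside $C$ that contain a non-faulty partner passing in that chart at some $t'\le t$. The average of $w$ on $A^\circ\times U$ is at least $(1-3\varepsilon)/(\ell t)$. Put $m=\lfloor|U|/2\rfloor$. Each point of $A^\circ$ gives rank at least $t+m$ to at least half of $U$. So the same average is at most
$$\frac1{\ell t}\Big(1-\frac m{4(t+m)}\Big).$$
Thus $|U|=O(\varepsilon t)$. Summing over the charts proves (c). □

**Lemma 9.** *Algorithm 1 runs in a fixed polynomial of the input size times $(\ln n)^{O(1/\eta)}$.*

*Proof.* The recursion has depth $O(1/\eta)$, and each call makes at most $M$ subcalls. Apart from these, a call performs breadth-first searches, edge counts, an expander decomposition, or one approximate solution of the bounded, strictly feasible program (4). Each takes polynomial time, as does Step 3. □

## 4 Lower Bound

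We now show that the exponent $1/d$ cannot be lowered. Let $n$ be a power of two and let $\pi:V\to\{0,\dots,n-1\}$ be a uniformly random bijection. Put $r_u(v)=\pi(u)\oplus\pi(v)$, the bitwise exclusive-or metric [23]. These rankings have disorder 1, and every node of the complete binary tree on the positions is a community.

**Theorem 2.** *Let $d>1$, $0<x<y<1/d$ and $t=\lceil n^x\rceil$. For these random rankings, any point $u$, and any estimator $\Lambda=\Lambda(G)\subseteq V$ with $|\Lambda|\le n^y$,*
$$\mathbb E\,|\Lambda\cap N_t(u)|=o(t).$$

So even a list polynomially longer than the neighborhood misses almost all of it. In contrast, Theorem 1 gives $\Omega(n)$ points a list of size $O(t)$ containing $\Omega(t)$ points of $N_t(u)$. Its conclusion therefore fails for every $x<1/d$, whatever the running time.

*Proof.* Fix $y'\in(y,1/d)$ and a power of two $s\in[n^{y'},2n^{y'})$. Call the communities of size $s$ *blocks*. Let $\Gamma(v)$ be the component of $v$ in the graph of edges inside blocks. Every point has expected degree $dy'+o(1)<1$ in that graph. Counting paths gives $\mathbb E|\Gamma(v)|=O(1)$.

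Fix $v\ne u$ and write $\Gamma=\Gamma(v)$. Call a shift $a\in\{0,\dots,s-1\}$ *valid* if:

- $u\notin\Gamma$, $|\Gamma|\le h$, and at most $h$ edges leave $\Gamma$;
- the positions $\pi(\Gamma)\oplus a$ are occupied by isolated points of $G$ outside $\Gamma\cup\{u\}$.

For a valid shift, exchange each point $p\in\Gamma$ with the point at position $\pi(p)\oplus a$, and keep $G$ fixed. The blocks do not change, so this is an involution on the pairs $(\pi,G)$ for which $a$ is valid.

For fixed $G$, the probability of $(\pi,G)$ is proportional to the product of $1/\rho$ over the edges. Edges inside $\Gamma$ keep their rank. Edges leaving $\Gamma$ also leave its block, so their ranks keep their leading bit. The exchange thus changes the probability by a factor of at most $2^h$.

Call $v$ *mobile* if at least $se^{-dh}/4$ shifts are valid. Given $\pi$, w.h.p. $|\Gamma|\le h$ and at most $h$ edges leave $\Gamma$. Suppose that this holds and that $u\notin\Gamma$, and condition on all edges that meet $\Gamma$. At most $h(2h+1)$ shifts move a point of $\Gamma$ onto $\Gamma$, a neighbor of $\Gamma$, or $u$. Every other shift is valid with probability at least $e^{-dh}$.

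Adding an edge changes the number of valid shifts by at most $2h$, and only edges that meet the block matter. By (5) applied to the unexposed pairs, this number has variance at most $4h^2ds$. Hence $v$ is mobile w.h.p. The expected number of points of $N_t(u)$ that are not mobile is therefore at most $o(t)+\mathbb E|\Gamma(u)|=o(t)$.

Since $\Lambda$ depends only on $G$, the involutions give
$$\begin{aligned}\frac{se^{-dh}}4\Pr[v\in\Lambda\cap N_t(u),\ v\text{ mobile}]&\le\sum_a\Pr[v\in\Lambda,\ r_u(v)<t,\ a\text{ valid}]\\&\le2^h\sum_a\Pr[v\in\Lambda,\ r_u(v)\oplus a<t]\\&\le2^h\,t\,\Pr[v\in\Lambda].\end{aligned}$$
Summing over $v$, the expected number of mobile points in $\Lambda\cap N_t(u)$ is at most $t\,n^{y-y'+o(1)}=o(t)$. For a randomized estimator, condition on its random bits. □

## 5 Conclusion

For rank-based friendship with bounded disorder and constant average degree $d>1$, the worst-case resolution of lifting is $n^{1/d}$, up to arbitrarily small powers of $n$. A polynomial-time algorithm attains it, so the statistical and computational exponents coincide.

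The algorithm is not practical as stated, because $\eta$ is very small, and we report no experiments. We also do not analyze the diffusion kernel used in [2] or the Girvan–Newman algorithm [10] with which it is compared there. It would be interesting to know whether a method that simple reaches the same limit. Another question is how much of Theorem 1 survives when the disorder inequality holds only for most points.
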